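# Mind the Echo: Truthful Multi-round Self-correction on Binary Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers can correct their mistakes after seeing one another's answers. When this is repeated, as in the Delphi method, a worker may lie in order to influence what she learns later. We determine exactly when payments can prevent this. We consider a binary question whose answer is eventually verified, a finite protocol with a fixed schedule, and risk-neutral Bayesian workers who may gain private information in every round. Honesty must be a strict equilibrium under every common prior without ties.

We characterize all mechanisms with this property. One exists with stakes varying by a factor of at most $e^\varepsilon$ if and only if what each worker learns is $\varepsilon$-differentially private with respect to her own answers. For instance, a panel that discloses all answers can be kept honest for two rounds but not for three. We then give an exactly truthful protocol that publicly posts the vote tallies of $n$ workers for $T$ rounds with error $O(T^{3/2}/\varepsilon)$, independent of $n$. For $T\ge4$, $\varepsilon\le T/24$ and $n\ge T^2/\varepsilon$, we prove a matching lower bound for all protocols with public feedback. In this range truthfulness costs a factor of order $\sqrt T$ more error than the usual differentially private release of the tallies.

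## 1. Introduction

Many errors in crowdsourced labels are slips that a worker would fix on a second look. Shah and Zhou (2016) proposed to prompt that second look by showing her a reference answer, such as the answer of another worker. They found that the incentives are delicate. A worker's first answer affects her second stage, and in their two-stage model no payment is exactly incentive compatible.

Their reference answer does not react to the worker. In most deliberation it does. A Delphi panel answers, sees a summary and answers again, for several rounds (Dalkey and Helmer, 1963). A worker's answer then changes what the others say next, and hence what she learns. For example, an undecided worker who is paid for accuracy gains by giving whichever answer her colleague is better at refuting. This raises two questions. Which forms of feedback can be made truthful by some payment? How informative can such feedback be?

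We answer the first question for all finite protocols with a fixed schedule, and the second for publicly posted tallies. Throughout, the question is binary and has a gold standard answer. The workers are risk-neutral Bayesians who may gain private information between rounds, and one mechanism must work for every common prior without ties.

- **All mechanisms.** Every incentive-compatible mechanism is equivalent to paying a *stake* for each correct answer, with the stakes obeying a system of linear equations (Theorem 1).
- **All protocols.** A protocol can be made truthful with stakes in $[1,e^\varepsilon]$ if and only if the lesson that each worker draws from her feedback is $\varepsilon$-differentially private in her own answers (Theorem 2). No worker in the model cares about privacy. For protocols that only pass answers around, the condition says that no answer can travel through other workers back to its author (Theorem 3).
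- **An optimal Delphi method.** With stakes in $[1,e^\varepsilon]$ and $\ln T\le\varepsilon\le T/24$, the least error with which $T\ge 4$ successive tallies of $n$ workers can be publicly posted is
$$\Theta\Big(\min\big\{n,\ \sqrt{nT/\varepsilon},\ T^{3/2}/\varepsilon\big\}\Big).$$
The condition $\varepsilon\ge\ln T$ is not needed when $n\ge T^2/\varepsilon$. The optimal protocol for large crowds covers each tally with many layers of noise and removes one layer per round (Theorems 4 and 5).

**Related literature.** The theory of Bayesian dialogues takes honesty for granted (Geanakoplos and Polemarchakis, 1982; Aaronson, 2005). Work on prediction markets studies when particular payment rules invite bluffing (Chen et al., 2010; Chen and Waggoner, 2016). Ban (2018) designs truthful payments for repeated predictions in a model where a prediction reveals the underlying signal, and his discounting mechanism is tuned to the signal distribution. Our results cover all payment rules, and our mechanisms do not use the signal distribution.

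Chambers and Lambert (2021) elicit evolving beliefs when the flow of information is unaffected by the reports. Pęski and Stewart (2025) allow a later question to depend on an earlier action, while the agent's belief stays fixed. The closest precursor of Theorem 2 is the result of Chen et al. (2014) that forecasts which guide a single decision can be strictly elicited only if the decision is randomized with full support. We borrow their idea of inverse-probability weighting. Our necessity proof starts, as that of Shah and Zhou does, from the indifference of an undecided worker.

Differential privacy (Dwork et al., 2006) is known to be sufficient for approximate truthfulness (McSherry and Talwar, 2007). It has also been added to prediction markets to protect traders (Waggoner et al., 2015; Cummings et al., 2016). Here a form of it is necessary and sufficient for exact truthfulness. Gradual removal of noise was developed for a different purpose, that of relaxing a privacy guarantee (Koufogiannis et al., 2015; Whitehouse et al., 2022). One step of our lower bound is a packing argument in the manner of Hardt and Talwar (2010).

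Section 2 formulates the problem, Section 3 presents the results, and Section 4 lists what remains open. Appendix A discusses the model and Appendix B contains all proofs.

## 2. Problem formulation

### 2.1. The protocol

There are $n\ge2$ workers and one question, with true answer $Y\in\{-1,+1\}$. A *protocol* has $T$ rounds and a fixed schedule of who answers in which round. Every worker answers at least once, and answers lie in $\{-1,+1\}$.

The requester draws a random seed from a finite set, independently of everything else. Before each of her answers, a worker receives a message, which is a function of the seed and of the answers from earlier rounds. Different workers may receive different messages. A *mechanism* pays worker $i$ an amount $f_i$, an arbitrary real function of all answers, the seed and $Y$.

When a worker is about to answer, her *view* consists of her messages so far and her own earlier answers. We consider only views that have positive probability for some choice of everyone's answers. We write $w\succeq v$ if the view $w$ equals or extends $v$.

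A *rule* assigns an answer to each view of a worker. A *script* is a rule whose answers depend only on the round. A rule $\alpha$ *allows* $v$ if the worker's answers recorded in $v$ are the ones that $\alpha$ prescribes.

For a profile $z$ of rules of the other workers, let $K_v(z)$ be the probability that the worker receives the messages in $v$ when she gives the answers in $v$. Under $(\alpha,z)$, the view $v$ has probability $K_v(z)$ if $\alpha$ allows it, and probability zero otherwise.

### 2.2. Beliefs of the workers

Before answering in round $t$, worker $i$ looks at the question again and obtains a private signal $X_{i,t}$. A *prior* is a finitely supported joint distribution of $Y$ and all signals. The workers know it and the requester does not.

A worker is *honest* if she always gives the answer that is more probable given her signals and her view, assuming that the others are honest. Formally, with signals $x_{\le t}$ and a round-$t$ view $v$, she answers with the sign of
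$$D(x_{\le t},v):=\mathbb E\big[\,Y\,\mathbf 1\{X_{i,\le t}=x_{\le t}\}\,K_v(Z_{-i})\,\big],\tag{1}$$
where $Z_{-i}$ is the profile of honest rules determined by the others' signals. This is a recursion on $t$, because $K_v$ involves only earlier rounds.

A prior is *regular* if it has no ties, that is, if (1) is nonzero for every worker, every signal history of positive probability and every view of that round.

### 2.3. The requirement

A strategy chooses each answer as a function of the worker's signals so far and her view.

**Definition 1.** A mechanism is *incentive compatible* if the following holds under every regular prior. When the others are honest, every strategy that gives a dishonest answer with positive probability earns a strictly smaller expected payment than honesty.

## 3. Incentive mechanisms

### 3.1. One and only family of mechanisms

Call a rule *plausible* if it is the honest rule for some signal sequence under some regular prior. Let $\mathcal Z_i$ be the set of profiles of plausible rules of the workers other than $i$.

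Two views $v,v'$ of worker $i$ in the same round are *equivalent* if $K_v=\kappa K_{v'}$ on $\mathcal Z_i$ for some $\kappa>0$. By Bayes' rule, equivalent views lead to the same posterior under every regular prior. We call an equivalence class a *lesson*.

Positive numbers $\lambda_v$, one for each view of the worker, are *balanced stakes* if for every lesson $c$ the function
$$\sum_{v\in c\text{ allowed by }\alpha}\lambda_vK_v\quad\text{on }\mathcal Z_i\text{ is the same for all rules }\alpha.\tag{2}$$
In words, an answer that makes a lesson less likely must raise the stake on that lesson in proportion.

**Theorem 1.** *A mechanism is incentive compatible if and only if, for each worker $i$, there are balanced stakes $\lambda$ and a function $C$ such that*
$$\mathbb E[f_i\mid\alpha,z,Y=y]=C(y,z)+\sum_{v\text{ allowed by }\alpha}\lambda_vK_v(z)\,\mathbf 1\{\alpha(v)=y\}\tag{3}$$
*for all rules $\alpha$, all $z\in\mathcal Z_i$ and both $y$. The mechanism determines the stakes uniquely.*

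Thus, up to a term that the worker cannot influence, the requester can only pay $\lambda_v$ for a correct answer at view $v$. The proof also gives the exact cost of lying. Any strategy loses, relative to honesty,
$$\mathbb E\sum_t\lambda_{v_t}\,|2p_t-1|\,\mathbf 1\{\text{the answer in round }t\text{ is dishonest}\},\tag{4}$$
where $v_t$ is the worker's view and $p_t$ is her posterior probability that $Y=+1$.

The *spread* of a mechanism is the largest ratio between two stakes of the same worker. It governs the budget. If every stake is at least 1 and payments lie in $[0,B]$, then the spread is at most $B$ (Section B.2). Conversely, stakes in $[1,e^\varepsilon]$ can be implemented with payments in $[0,Te^\varepsilon]$.

### 3.2. Truthfulness is privacy

**Definition 2.** A protocol has *$\varepsilon$-private lessons* if, for every worker $i$, view $u$, lesson $c$ of a later round, rules $\alpha,\alpha'$ that allow $u$, and $z\in\mathcal Z_i$,
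$$\Pr[\,u\text{ occurs and then }c\mid\alpha,z\,]\le e^\varepsilon\Pr[\,u\text{ occurs and then }c\mid\alpha',z\,].\tag{5}$$

This is the inequality of differential privacy, imposed from every point of the protocol onward. Its input is what the worker says, and its output is what she learns.

**Theorem 2.** *Let $\varepsilon\ge0$. A protocol admits an incentive-compatible mechanism of spread at most $e^\varepsilon$ if and only if it has $\varepsilon$-private lessons. In particular, it admits some incentive-compatible mechanism if and only if (5) holds for some finite $\varepsilon$.*

### 3.3. Echoes: impossible

In a *disclosure protocol*, each message is a fixed selection of earlier answers. For two scheduled answers with different authors, write $e\to e'$ if $e$ has been shown to the author of $e'$ by the time she gives $e'$. An *echo* is a directed path between two different answers of the same worker.

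**Theorem 3.** *A disclosure protocol admits an incentive-compatible mechanism if and only if it has no echo. In that case it suffices to pay one unit per correct answer.*

*In particular, a panel in which everyone answers in every round and sees all earlier answers can be made truthful if and only if $T\le2$. The impossibility for $T\ge3$ also holds if only the exact tally of each round is shown.*

The shortest echo is the conversation in which Alice answers, Bob replies and Alice answers again. Its impossibility does not depend on unusual correlations between the workers.

**Proposition 1.** *For the Alice–Bob–Alice protocol, no mechanism satisfies Definition 1 even if the definition is restricted to regular priors under which the two workers' signals are independent given $Y$.*

### 3.4. Many rounds: peel the noise

In a *public protocol*, all workers answer in every round, and after round $t$ the requester posts one message $m_t$ to everyone. Let $S_t\in[-n,n]$ be the sum of the answers in round $t$. The protocol comes with estimates $\hat S_t$ computed from $m_1,\dots,m_t$. Its *error* is the maximum of $\big(\mathbb E(\hat S_t-S_t)^2\big)^{1/2}$ over all rounds and all profiles of rules.

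A first idea is to add noise once to each tally. This gives ordinary $\varepsilon$-differential privacy with error $O(T/\varepsilon)$. The difficulty is that a worker learns two things from a post. She learns what the others were shown, and by subtracting her own answer she learns something about what they said. Together these reveal her answer.

Algorithm 1 separates the two. It reposts every old tally with less noise, so that the version to which the others reacted is no longer her best evidence about that tally.

---

**Algorithm 1: Peeling**

Let $\gamma=\varepsilon/(2T)$ and $N=6n+1$. Let $g$ be the law modulo $N$ of a random integer that equals $j$ with probability proportional to $e^{-\gamma|j|}$. Draw independent $\xi_{s,r}\sim g$ for $1\le s\le r\le T$.

1. **Post.** After round $t$, for every $s\le t$, post
$$m_{s,t}=S_s+\xi_{s,t}+\xi_{s,t+1}+\dots+\xi_{s,T}\pmod N .$$
2. **Estimate.** Let $\hat S_t$ be the representative of $m_{t,t}$ in $[-3n,3n]$, clipped to $[-n,n]$.
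3. **Pay.** If a worker has answered $a_1,\dots,a_t$, a correct answer in round $t+1$ earns
$$\lambda=e^{\varepsilon/2}\prod_{s=1}^{t-1}\frac{g(m_{s,t-1}-m_{s,t}+a_s)}{g(m_{s,t-1}-m_{s,t})}.$$
The product is 1 in the first two rounds. A wrong answer earns nothing.

---

**Theorem 4.** *For all $n$, $T$ and $\varepsilon>0$, Algorithm 1 is incentive compatible, has stakes in $[1,e^\varepsilon]$, and has error at most $\sqrt8\,T^{3/2}/\varepsilon$. Moreover, giving the more probable answer is optimal for a worker under any belief about the others' rules, whether or not those rules are honest.*

With $\varepsilon=1$, a crowd of any size can deliberate truthfully for $T$ rounds, at no more than $e$ times the usual piece rate, while seeing tallies with error $O(T^{3/2})$.

### 3.5. The error cannot be smaller

**Theorem 5.** *Let $T\ge4$ and $0<\varepsilon\le T/24$, and put*
$$\sigma^*=\min\big\{n,\ \sqrt{nT/\varepsilon},\ T^{3/2}/\varepsilon\big\}.$$

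*(a) Every public protocol that admits an incentive-compatible mechanism of spread at most $e^\varepsilon$ has error at least $\sigma^*/400$.*

*(b) If $n\ge T^2/\varepsilon$ or $\varepsilon\ge\ln T$, some such protocol has error at most $9\sigma^*$.*

When $n\ge T^2/\varepsilon$, we have $\sigma^*=T^{3/2}/\varepsilon$, so Algorithm 1 is optimal up to a constant factor. The proof shows that something like peeling is unavoidable. An accurate truthful protocol must keep releasing information about old tallies, so it must withhold enough at the start to last for all the rounds.

The theorem can also be read in terms of budget. If all stakes are at least 1 and payments lie in $[0,B]$, where $T^2\le B\le e^{T/24}$, then the optimal error is $\Theta(\sigma^*)$ with $\varepsilon=\ln B$. This follows from (a) with $\varepsilon=\ln B$ and (b) with $\varepsilon=\ln(B/T)$.

## 4. Discussion

In the model studied here, payments can keep repeated self-correction honest exactly when no worker has much control over what she will learn. In a large crowd this can be arranged with noise that is negligible relative to the size of the crowd.

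Three questions remain open. Theorem 5 concerns public feedback, and we do not know whether individual messages can achieve a smaller error. Our necessity proofs use the workers' ability to gain private information between rounds, so more protocols may be truthful if all private information arrives at the start. Finally, we have not treated probability reports, more than two options, or questions without a gold standard.

## A. Discussion on modeling assumptions

- **Fixed schedule.** In the model of Shah and Zhou, a worker reconsiders only after a mismatch, and her beliefs need not come from a prior. Here she always answers again and updates by Bayes' rule. Our positive result for two rounds therefore does not conflict with their impossibility theorem.
- **Common and regular priors.** Demanding honesty only under these priors makes the negative results stronger, since they cannot rely on tie-breaking or on beliefs after impossible events. Algorithm 1 does not need the restriction, except that a worker is indifferent at a tie.
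- **Expected payment and effort.** As in the work of Shah and Zhou, workers maximize expected payment and the cost of effort is not modeled. Formula (4) measures the strength of the incentives.

## B. Proofs

Section B.1 shows that a common prior places almost no restriction on the beliefs of a single worker. The remaining sections prove the results in order. Inner products are taken over $\mathcal Z_i$.

### B.1. Which beliefs can a worker hold?

**Lemma 1.** *Every script is plausible. Consequently every $K_v$ is a nonnegative, nonzero vector on $\mathcal Z_i$.*

*Proof.* Let $Y$ be uniform. Let the signals $X_{i,t}\in\{\pm1\}$ be independent given $Y$, with log-likelihood ratio $(n+1)^tX_{i,t}$. One signal from round $t$ outweighs all signals from earlier rounds together.

Suppose inductively that everyone reports her signals before round $t$. Expand (1) as a sum over the others' earlier signals. Each term is zero or has the sign of $x_t$. Some term is nonzero, because all arrays of earlier answers have positive probability. Hence the prior is regular and each worker plays her signal sequence as a script. ∎

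A *conjecture* of worker $i$ is a nonzero, finitely supported measure $\mu$ on triples $(y,x,z)$, where $x$ is a sequence of her signals and $z\in\mathcal Z_i$. For each signal history in its support, define the vector
$$d_{x_{\le t}}(z)=\mu(+1,x_{\le t},z)-\mu(-1,x_{\le t},z).$$
The conjecture is *regular in round $t$* if $\langle K_v,d_{x_{\le t}}\rangle\neq0$ for all such histories and all views $v$ of that round.

**Lemma 2.** *Let $\mu$ be regular in every round. There is a regular prior, and an event that worker $i$ observes with her first signal, conditional on which $(Y,X_i,Z_{-i})$ has law proportional to $\mu$.*

*Proof.* For each $j\ne i$ and each plausible rule $\zeta$ of $j$, choose a regular prior and a signal sequence $x_j^\zeta$ whose honest rule is $\zeta$. Let $P_0$ be the uniform mixture of these priors, with the name of the component attached as a tag to everyone's first signal. Then $P_0$ is regular and the honest rules are unchanged.

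Under $P_1$, draw $(y,x,z)$ in proportion to $\mu$. Give worker $i$ the sequence $x$ with a new tag, and give each $j\neq i$ the tagged sequence $x_j^{z_j}$.

Consider the prior $(1-\eta)P_0+\eta P_1$ for small $\eta>0$. We claim that all signal histories in the support of $P_0$ keep their honest answers. If this holds before round $t$, then for these histories the quantity (1) in round $t$ is within $\eta$ of $1-\eta$ times its nonzero value under $P_0$. It therefore keeps its sign, which proves the claim by induction.

So on the event of the new tag, the others play $z$. For histories with that tag, (1) is a positive multiple of $\langle K_v,d_{x_{\le t}}\rangle$, which is nonzero. ∎

**Lemma 3.** *Fix a round $t$ in which worker $i$ answers, and a script $b$ for her earlier rounds.*

*(a) Let $\mu$ be a conjecture whose signals are blank before round $t$ and which is regular from round $t$ on. One can add mass on new signal sequences so that the result is regular in every round and the sequences of $\mu$ honestly follow $b$ before round $t$. By round $t$, the new sequences differ from all sequences of $\mu$.*

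*(b) Suppose that $\langle K_v,d\rangle\ne0$ for all views $v$ from round $t$ on. Then the rule that follows $b$ before round $t$, and answers $\operatorname{sign}\langle K_v,d\rangle$ from then on, is plausible.*

*Proof.* (a) For each of her rounds $s<t$, take the sequence that is blank through round $s$ and equals a new symbol $*$ afterwards. For every $z$, put mass $C_s$ on the triple consisting of $y=b_s$, this sequence and $z$. Choose the $C_s$ in decreasing order of $s$, each larger than the total mass already present.

For the blank history in round $s$, every coordinate of $d$ now has the sign $b_s$. For a history containing $*$, the vector $d$ is a nonzero constant. Lemma 1 gives the claim.

(b) Put mass $|d(z)|$ on $(\operatorname{sign}d(z),\text{all blank},z)$ for each $z$, and apply part (a) and Lemma 2. ∎

### B.2. Proof of Theorem 1: One and only family

We first note that (2) also holds locally. That is, for each view $u$, the sum in (2) restricted to $v\succeq u$ is the same for all rules that allow $u$. To see this, apply (2) to two rules that differ only at $u$ and its extensions.

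**Sufficiency.** Fix a regular prior, and let $\mu$ be the law of $(Y,X_i,Z_{-i})$. A strategy assigns a rule $\alpha_x$ to each signal sequence $x$, with answers in round $t$ depending only on $x_{\le t}$. Write $\mathbf 1\{\alpha(v)=y\}=(1+\alpha(v)y)/2$. By (2) and (3), the expected payment is a constant plus
$$\frac12\sum_t\sum_{x_{\le t}}\ \sum_{\substack{v\text{ in round }t\\ \text{allowed by }\alpha_x}}\lambda_v\,\alpha_x(v)\,\langle K_v,d_{x_{\le t}}\rangle.\tag{6}$$
The vectors $K_v$ within a lesson $c$ are positive multiples of one another. Hence
$$\sum_{v\in c\text{ allowed}}\lambda_v|\langle K_v,d\rangle|=\Big|\Big\langle\sum_{v\in c\text{ allowed}}\lambda_vK_v,\ d\Big\rangle\Big|,\tag{7}$$
which by (2) does not depend on the rule.

Replacing each term of (6) by its absolute value therefore gives a number that is the same for all strategies, and honesty attains it. Each dishonest answer loses $\lambda_v|\langle K_v,d_{x_{\le t}}\rangle|$ from this number. This proves (4) and incentive compatibility.

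**Necessity.** Fix a worker and number her rounds consecutively. For a rule $\alpha$ that allows $v$, put
$$U_v(\alpha;y,z)=\mathbb E\big[f_i\,\mathbf 1\{v\text{ occurs}\}\mid\alpha,z,Y=y\big].$$
By backward induction on the round of $v$, we construct stakes $\lambda_v>0$ and functions $C_v$ such that, for all $\alpha$ that allow $v$:

(i) $U_v(\alpha;y,z)=C_v(y,z)+\frac y2\sum_{w\succeq v\text{ allowed}}\lambda_w\,\alpha(w)K_w(z)$;

(ii) for every lesson $c$, the vector $W_{v,c}:=\sum_{w\succeq v,\ w\in c\text{ allowed}}\lambda_wK_w$ does not depend on $\alpha$.

Let $v$ be in round $t$. For $a=\pm1$, let $C_a$ and $W_{a,c}$ be the sums of $C_w$ and $W_{w,c}$ over the views $w$ that immediately follow the answer $a$ at $v$. If $t$ is her last round, let $C_a$ be the value of $U_v$ under the answer $a$, and let $W_{a,c}=0$.

Take a conjecture $\mu$ whose signals are blank through round $t$, and let $\nu$ be its marginal on $(y,z)$. By the induction hypothesis and (7), answering $a$ at $v$ and continuing honestly contributes
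$$Q_a(\mu)=\sum_{y,z}\nu(y,z)C_a(y,z)+\frac12\sum_{s>t}\sum_{x_{\le s}}\Phi_{a,s}(d_{x_{\le s}}),\qquad \Phi_{a,s}(d):=\sum_{c\text{ in round }s}|\langle W_{a,c},d\rangle|,$$
to the expected payment.

Suppose that $\mu$ is regular from round $t$ on. Apply Lemma 3(a), with $b$ the answers recorded in $v$, and then Lemma 2. This gives a regular prior under which an honest worker faces exactly this decision with positive probability. Incentive compatibility yields
$$\operatorname{sign}\big(Q_+(\mu)-Q_-(\mu)\big)=\operatorname{sign}\sum_{y,z}y\,K_v(z)\,\nu(y,z).\tag{8}$$

Now fix one of her rounds $r>t$ and a vector $e$ with $\|e\|_\infty<1$. Take two signal sequences $x^+$ and $x^-$ that are blank before round $r$ and differ in round $r$, and set
$$\mu(y,x^\pm,z)=1\pm y\,e(z)/2 .$$
Then $\nu\equiv2$. The vector $d$ is zero before round $r$ and equals $\pm e$ from round $r$ on. The sum on the right of (8) is zero.

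Among conjectures with this support, regularity fails only on finitely many hyperplanes. So $\mu$ is a limit of conjectures to which (8) applies with either sign. By continuity $Q_+(\mu)=Q_-(\mu)$, that is,
$$2\sum_{y,z}(C_+-C_-)(y,z)+\sum_{s\ge r}\big(\Phi_{+,s}(e)-\Phi_{-,s}(e)\big)=0 .$$
Taking $e=0$ shows that the first term vanishes. Varying $r$ and using homogeneity then gives $\Phi_{+,s}=\Phi_{-,s}$ for every $s>t$.

Choose a representative vector $K_c$ for each lesson of round $s$. Each $W_{a,c}$ is a nonnegative multiple of $K_c$. The functions $|\langle K_c,\cdot\rangle|$ are linearly independent, because they fail to be differentiable on distinct hyperplanes. Therefore $W_{+,c}=W_{-,c}$ for all $c$, which gives (ii).

It follows that $Q_+-Q_-=\sum\nu\,(C_+-C_-)$ is linear in $\nu$. By (8), it has the same sign as $\sum yK_v\nu$ on a dense set of positive $\nu$. The latter function takes both signs there. Hence the former vanishes on a relatively open part of the latter's kernel, and so
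$$(C_+-C_-)(y,z)=\lambda_v\,y\,K_v(z)\quad\text{for some }\lambda_v>0 .$$
Setting $C_v=(C_++C_-)/2$ gives (i) and completes the induction.

Summing (ii) over the views of her first round gives (2). Summing (i) gives (3), because $y\alpha(w)/2=\mathbf 1\{\alpha(w)=y\}-1/2$ and, by (2), the terms $-1/2$ can be absorbed into $C$.

**Uniqueness and budget.** Let $y=+1$. Take two rules that allow $v$, differ only at $v$, and answer $+1$ at every proper extension of $v$. By (3) and local balance, their expected payments differ by exactly $\lambda_vK_v(z)$. This determines $\lambda_v$. The two runs coincide unless $v$ occurs, which has probability $K_v(z)$. So payments in $[0,B]$ force $\lambda_v\le B$. ∎

### B.3. Proof of Theorem 2: Truthfulness is privacy

Suppose that the spread is at most $e^\varepsilon$, and scale the worker's stakes into $[1,e^\varepsilon]$. By local balance, the sum of $\lambda_vK_v(z)$ over the allowed $v\succeq u$ in $c$ is the same under $\alpha$ and $\alpha'$. This common value is at least the left side of (5) and at most its right side.

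Conversely, assume (5). Fix a lesson $c$, and write $K_v=\kappa_vK_c$ for $v\in c$. For a view $u$ in the round of $c$ or earlier, let $H(u)$ and $L(u)$ be the maximum and minimum, over rules that allow $u$, of
$$\sum_{v\succeq u,\ v\in c\text{ allowed}}\kappa_v .$$
The interval $J(u)=[H(u),e^\varepsilon L(u)]$ is nonempty. This is immediate in the round of $c$, and follows from (5) in earlier rounds.

We claim that for every $\tau\in J(u)$, the views $v\succeq u$ in $c$ can be given stakes in $[1,e^\varepsilon]$ such that $\sum_{v\text{ allowed}}\lambda_v\kappa_v=\tau$ for every rule that allows $u$.

Suppose first that $u$ is in the round of $c$. If $u\in c$, take $\lambda_u=\tau/\kappa_u$. Otherwise $\tau=0$ and there is nothing to choose.

For an earlier $u$, fix an answer $a$ and let $w$ range over the views that immediately follow it. Then
$$\sum_wH(w)\le H(u)\le\tau\le e^\varepsilon L(u)\le\sum_we^\varepsilon L(w).$$
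So $\tau=\sum_w\tau_w$ for some $\tau_w\in J(w)$, and the claim for these $w$ supplies the stakes. Doing this for both answers proves the claim by backward induction.

Apply the claim to each view of the worker's first round and each lesson. The resulting stakes are balanced, and by Theorem 1 paying them for correct answers is incentive compatible. ∎

### B.4. Proof of Theorem 3: Echoes

**No echo.** Fix worker $i$. By induction on rounds, an answer of another worker that cannot be reached by a path from an answer of $i$ is a function of $z$ alone. Since there is no echo, this covers every answer of another worker that is shown to $i$.

Hence $K_v$ is the indicator that $z$ produces the list of others' answers in $v$. For any rule, each possible list appears in exactly one allowed view of the round. So unit stakes are balanced.

**An echo.** Take a shortest echo $e_0\to e_1\to\dots\to e_k$, and let $i$ be the author of its ends. By minimality, the authors of $e_1,\dots,e_{k-1}$ are distinct and differ from $i$.

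For $1\le p<k$, consider the *relay* rule for the author of $e_p$. It answers $+1$ before $e_p$ and repeats $e_{p-1}$ from then on. This rule is plausible by Lemma 3(b). Indeed, let $d(z)$ be the value of $e_{p-1}$ when $z$ is a profile of scripts, and zero otherwise. For each view $w$ that shows $e_{p-1}$, the number $\langle K_w,d\rangle$ is a positive multiple of the value shown.

Let $z^0$ be the profile in which all the others always answer $+1$. Obtain $z^1$ from it by substituting the relay rules. Under $z^0$, let $v$ be the view of $i$ at $e_k$ when she always answers $+1$. Let $v'$ be that view when she instead answers $-1$ at $e_0$.

The protocol is deterministic, so (5) with any finite $\varepsilon$ forces $v$ and $v'$ to be equivalent. Both views show only $+1$ from the others. We have $K_v(z^1)=1$. But $K_{v'}(z^1)=0$, because the relays bring her answer $-1$ back to her. So the two views are not equivalent, and Theorem 2 rules out every mechanism.

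**Panels.** A fully disclosing panel has an echo exactly when $T\ge3$. For exact tallies, let $e_0$ and $e_k$ be worker 1's answers in rounds 1 and 3. Use a single relay, worker 2. He answers $+1$ in round 1, and afterwards answers $+1$ if and only if all the others did so in round 1. His view determines whether this happened, so the rule is plausible by Lemma 3(b), with $d=\pm1$ on profiles of scripts according to whether it did. The same argument applies. ∎

### B.5. Proof of Proposition 1: Independent workers

Let $f(a,b,c,y)$ be Alice's payment when the three answers are $a,b,c$. Let $Y$ be uniform, let $p_+,p_-\in(0.45,0.55)$, and let $\eta>0$ be small. Given $Y=y$, Bob sees $y$ with probability $p_y$, sees $-y$ with probability $\eta$, and otherwise sees a blank.

Alice has one of three kinds, which she knows and which is independent of $Y$.

- With probability $1-2\eta$, she has one signal, which is correct with probability $0.9$.
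- With probability $\eta$ she is of kind I. She has one signal, which is correct with probability $\frac12+\eta$.
- With probability $\eta$ she is of kind II. She has the same weak signal, and before her second answer she gets another one, which is wrong with probability $\eta^2$.

All signals are drawn independently given $Y$ and her kind. For small $\eta$ this prior is regular, with the following honest play. Alice first reports her signal. Bob follows his signal, and copies Alice if it is blank. His agreement has a log-likelihood ratio between $0.5$ and $0.9$ in favor of his answer, and his disagreement has one of $\ln(1/\eta)+O(1)$. So kind I finally repeats Bob's answer, and kind II follows her second signal.

Kinds I and II must prefer $a=+1$ after a positive first signal and $a=-1$ after a negative one. In the limit $\eta\to0$, both kinds are therefore indifferent between the two first answers. In that limit, their payments differ only when $y=-a$ and Bob copies $a$. Subtracting the two indifference equations gives
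$$(1-p_-)\,G_+=(1-p_+)\,G_-,\qquad G_a:=f(a,a,-a,-a)-f(a,a,a,-a).$$
This holds for all $p_+$ and $p_-$ in an interval, so $G_+=G_-=0$.

After Bob agrees, Alice's expected gain from switching thus has the sign of $f(a,a,-a,a)-f(a,a,a,a)$, for every posterior in $(0,1)$. But kind I must strictly prefer to keep her answer, while kind II with a contrary second signal must strictly prefer to switch. This is a contradiction. ∎

### B.6. Proof of Theorem 4: The algorithm works

**Incentives.** Consider a view $v=(a_{\le t},m_{\le t})$ in round $t+1$, and any profile $z$ of rules of the others. Let $R_s$ be the sum of their answers in round $s$. For $s\le t$, it is determined by $z$ and $m_{<t}$. Let $g_t$ be the $(T-t+1)$-fold convolution of $g$.

The posts equal $m_{\le t}$ exactly when $\xi_{s,r}=m_{s,r}-m_{s,r+1}$ for all $s\le r<t$, and $\sum_{r\ge t}\xi_{s,r}=m_{s,t}-a_s-R_s$ for all $s\le t$. Hence
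$$K_v(z)=\prod_{s\le r<t}g(m_{s,r}-m_{s,r+1})\ \prod_{s\le t}g_t(m_{s,t}-a_s-R_s).$$
Put $\tilde m_s=m_{s,t}-a_s$. Multiplying by the stake replaces the factors with $r=t-1$, and gives
$$\lambda_vK_v(z)=e^{\varepsilon/2}\prod_{s\le r<t-1}g(m_{s,r}-m_{s,r+1})\ \prod_{s<t}g(m_{s,t-1}-\tilde m_s)\ \prod_{s\le t}g_t(\tilde m_s-R_s).$$
This depends on $v$ only through the label $(m_{<t},\tilde m)$. In particular, views with the same label are equivalent.

Every sequence of posts has positive probability, and a rule determines $a_{\le t}$ from $m_{<t}$. So every rule allows exactly one view with each label. The stakes are therefore balanced, and Theorem 1 applies. The identity holds for all $z$, plausible or not. Grouping views by label, the derivation of (4) is thus valid under any belief about the others' rules.

**Stakes.** Shifting the argument of $g$ by one changes its value by a factor between $e^{-\gamma}$ and $e^\gamma$. The product in the stake has fewer than $T$ factors, so it lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$.

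**Error.** Regard each $\xi_{s,r}$ as an integer before reduction modulo $N$. It has mean zero and variance $1/(2\sinh^2(\gamma/2))\le2/\gamma^2$. Let $\Xi=\sum_{r\ge t}\xi_{t,r}$.

If $|\Xi|\le2n$, the representative of $m_{t,t}$ is $S_t+\Xi$, and clipping can only reduce the error. Otherwise the clipped estimate is off by at most $2n<|\Xi|$. Thus
$$\mathbb E(\hat S_t-S_t)^2\le\mathbb E\,\Xi^2\le 2T/\gamma^2=8T^3/\varepsilon^2.\qquad∎$$

### B.7. Proof of Theorem 5(a): The error cannot be smaller

We begin with a lemma. It says that if a post depends on another worker's latest answer, then the lesson drawn from it includes the lesson on which he based that answer.

**Lemma 4.** *In a public protocol, let $v=(a,m_{\le t})$ and $v'=(a',m'_{\le t})$ be equivalent views of worker $i$ in round $t+1$. Suppose that there are a worker $j\ne i$, answers $b\in\{\pm1\}^{t-1}$ for $j$, and scripts $x$ for the remaining workers, such that*
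$$K_v\big((b,+1),x\big)\ne K_v\big((b,-1),x\big).$$
*Then $u=(b,m_{<t})$ and $u'=(b,m'_{<t})$ are equivalent views of worker $j$.*

*Proof.* Write $K_v=\kappa K_{v'}$. Both vectors are positive at one of the two displayed profiles, so $u$ and $u'$ are views that can occur.

If they are not equivalent, then $K_u$ and $K_{u'}$ are linearly independent. So there is an open set of vectors $d$ with $\langle K_u,d\rangle>0>\langle K_{u'},d\rangle$. Applying Lemma 3(b) to a generic such $d$ gives a plausible rule $\zeta$ that follows $b$, answers $+1$ at $u$, and answers $-1$ at $u'$. Then
$$K_v\big((b,+1),x\big)=K_v(\zeta,x)=\kappa K_{v'}(\zeta,x)=\kappa K_{v'}\big((b,-1),x\big)=K_v\big((b,-1),x\big),$$
a contradiction. ∎

Now consider a protocol as in the theorem, with error $\sigma$. By Theorem 2 it has $\varepsilon$-private lessons. We may assume that $\sigma\le n/6$, since otherwise the bound holds.

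**Step 1: a random array of scripts.** Put
$$h=\lfloor T/2\rfloor,\qquad k=\min\Big\{\Big\lfloor\frac h{8\varepsilon}\Big\rfloor,\Big\lfloor\frac n2\Big\rfloor\Big\},\qquad L=\min\Big\{\Big\lfloor\frac n{2k}\Big\rfloor,\ h-1\Big\}.$$
Since $h\ge T/3\ge8\varepsilon$ and $h\ge2$, both $k$ and $L$ are at least 1.

Form disjoint groups $I_1,\dots,I_L$ of $k$ workers each. Call the remaining workers *witnesses*; there are at least $n/2$ of them. Draw $\omega,\theta_1,\dots,\theta_L$ independently and uniformly from $\{\pm1\}^T$. Every witness plays the script $\omega$, and every member of $I_\ell$ plays the script $\theta_\ell$.

Let $\mathbf S=(S_1,\dots,S_h)$, and define the martingale
$$M_\ell=\mathbb E\big[\mathbf S\mid\omega,\theta_1,\dots,\theta_\ell,\ m_{\le h+\ell}\big],\qquad 0\le\ell\le L.$$
Its increments are orthogonal, and $\hat S_1,\dots,\hat S_h$ are functions of $m_{\le h}$. Hence
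$$\sum_{\ell=1}^L\mathbb E\|M_\ell-M_{\ell-1}\|^2\le\mathbb E\|\mathbf S-M_0\|^2\le h\sigma^2.\tag{9}$$
We will show that each term on the left is at least $k^2h/8$.

**Step 2: a statistic that estimates one group's answers.** Fix $\ell$ and put $t=h+\ell$, so that $t\le T-1$. Fix the values of $\omega$ and $\theta_1,\dots,\theta_{\ell-1}$, and write $\phi=(\theta_{\ell+1},\dots,\theta_L)$.

Let $A$ be any array of scripts for the members of $I_\ell$, not necessarily all equal, and let $m=m_{\le t}$ be a sequence of posts. For $o=\pm1$, let $\psi_{A,m}(o,\phi)$ be the probability of $m$ when the witnesses play $(\omega_{<t},o)$, the earlier groups play their fixed scripts, $I_\ell$ plays $A$, and the later groups play $\phi$.

Call $(A,m)$ *live* if $\psi_{A,m}(+1,\cdot)\ne\psi_{A,m}(-1,\cdot)$ and $\psi_{A,m}(\omega_t,\cdot)$ is not identically zero. For a live pair, let $G(A,m)\in\mathbb R^h$ be the mean contribution to $\mathbf S$ of the workers outside $I_\ell$, when $\phi$ is weighted in proportion to $\psi_{A,m}(\omega_t,\phi)$.

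Let $M(m_{<t})$ be the value of $M_{\ell-1}$ at the posts $m_{<t}$, or zero if these posts have conditional probability zero. Define
$$O(A,m)=\begin{cases}M(m_{<t})-G(A,m)&\text{if }(A,m)\text{ is live},\\ 0&\text{otherwise.}\end{cases}$$

Let $\bar\theta$ denote the first $h$ coordinates of $\theta_\ell$. In the random array of Step 1, we have $M_\ell=G+k\bar\theta$ on the live event. On that event, therefore,
$$M_{\ell-1}-M_\ell=O-k\bar\theta.\tag{10}$$

**Step 3: the statistic is private.** Let $A$ and $A'$ agree except possibly in the script of one worker $i\in I_\ell$. Suppose that her views in round $t+1$ under $(A,m)$ and $(A',m')$ are equivalent. We claim that $O(A,m)=O(A',m')$.

The functions $\psi_{A,m}$ and $\psi_{A',m'}$ are the restrictions of these two views' vectors $K$ to the same set of script profiles. They are therefore proportional. So either both pairs are live or neither is, and in the first case they have the same $G$.

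Suppose that they are live. Choose $\phi$ with $\psi_{A,m}(+1,\phi)\ne\psi_{A,m}(-1,\phi)$, and change the witnesses' answers in round $t$ one at a time. Some witness $j$ changes the probability of $m$. By Lemma 4, his views $(\omega_{<t},m_{<t})$ and $(\omega_{<t},m'_{<t})$ are equivalent. Thus $m_{<t}$ and $m'_{<t}$ have proportional likelihoods on all arrays of scripts in which $j$ plays $\omega$. Bayes' rule gives $M(m_{<t})=M(m'_{<t})$, which proves the claim.

The claim includes the case $A=A'$. It shows that $O$ is one and the same function of worker $i$'s lesson under $A$ and under $A'$. Apply (5) at her first view. For every fixed $\phi$, changing her script changes the probability of each value of $O$ by a factor of at most $e^\varepsilon$. Changing the $k$ scripts of the group one at a time gives, for all $\theta$ and $\theta'$,
$$\Pr[O=\cdot\mid\theta_\ell=\theta,\ \phi]\le e^{k\varepsilon}\Pr[O=\cdot\mid\theta_\ell=\theta',\ \phi].\tag{11}$$

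**Step 4: a private statistic is inaccurate.** Let $\chi\in\{\pm1\}^h$ be the vector of signs of $O$, with zero counted as positive. By (11), given $\phi$, the joint law of $(\chi,\bar\theta)$ is at most $e^{k\varepsilon}$ times the product of its marginals. Since $k\varepsilon\le h/8$,
$$\mathbb E\,e^{\langle\chi,\bar\theta\rangle/2}\le e^{k\varepsilon}\cosh(1/2)^h\le e^{h/8}\,e^{h/8}.$$
Jensen's inequality gives $\mathbb E\langle\chi,\bar\theta\rangle\le h/2$. So $\chi$ and $\bar\theta$ differ in at least $h/4$ coordinates on average. In each such coordinate, $O$ and $k\bar\theta$ differ by at least $k$. Using (10), and averaging over the values fixed in Step 2, we obtain
$$\mathbb E\|M_\ell-M_{\ell-1}\|^2\ge k^2h\Big(\frac14-\Pr[\text{not live}]\Big).\tag{12}$$

**Step 5: accuracy makes the live event likely.** Almost surely, $\psi(\omega_t,\cdot)$ is not identically zero. Up to a null set, the pair therefore fails to be live exactly when $\psi(+1,\cdot)=\psi(-1,\cdot)$.

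This event is determined by $(\omega_{<t},\theta_1,\dots,\theta_L,m_{\le t})$. On it, $\omega_t$ is uniform given these variables. They also determine $\hat S_t$ and the groups' contribution to $S_t$. The conditional mean squared error of $\hat S_t$ is then at least $(n/2)^2$. Hence
$$\Pr[\text{not live}]\le4\sigma^2/n^2\le1/9 ,$$
and the right side of (12) is at least $k^2h/8$.

**Step 6: conclusion.** By (9), we have $\sigma^2\ge Lk^2/8$. Moreover $L\ge\min\{n/(4k),\,T/5\}$ and $k\ge\min\{T/(48\varepsilon),\,n/3\}$. Therefore
$$\sigma^2\ge\min\Big\{\frac{nT}{1536\,\varepsilon},\ \frac{n^2}{96},\ \frac{T^3}{92160\,\varepsilon^2},\ \frac{n^2T}{360}\Big\}\ge\Big(\frac{\sigma^*}{400}\Big)^2.\qquad∎$$

### B.8. Proof of Theorem 5(b): Matching protocols

If $n\ge T^2/\varepsilon$, then $\sigma^*=T^{3/2}/\varepsilon$ and Algorithm 1 suffices. Posting nothing and estimating zero has error $n$, with unit stakes. It remains to achieve error $9\sqrt{nT/\varepsilon}$ when $n<T^2/\varepsilon$ and $\ln T\le\varepsilon\le T/24$. Together with $T\ge4$, these inequalities imply $\varepsilon\ge3$.

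We use a sampled form of randomized response (Warner, 1965). Let $r=\lceil\varepsilon\rceil$ and $p=r/(8T)$. In each round, select each worker independently with probability $p$, unless she has already been selected $r$ times. Post the names of the selected workers and their answers, each answer flipped independently with probability $1/3$. Let $\hat S_t$ be $3/p$ times the sum of the answers posted in round $t$.

A worker's stake is $2^F$, where $F$ is the number of her posted answers that have been flipped so far. It lies between $1$ and $2^r\le e^\varepsilon$.

**Incentives.** The probability $K_v(z)$ is the probability of the selections, times a factor $2/3$ for each unflipped answer and $1/3$ for each flipped one. The others' true answers are determined by $z$ and the posts. So the worker's own answers enter only through the factor $2^{-F}$, which the stake cancels.

Thus $\lambda_vK_v$ depends on $v$ only through the posts. Every rule allows exactly one view for each possible sequence of posts, so the stakes are balanced.

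**Error.** Let $E$ be the number of workers who have been selected $r$ times before round $t$. Given the earlier rounds, $\hat S_t$ has bias at most $E$ in absolute value and variance at most $9n/p\le72nT/\varepsilon$.

The variable $E$ is binomial, with success probability at most
$$\binom Trp^r\le(e/8)^r\le e^{-r}\le1/T .$$
Hence $\mathbb E\,E^2\le n/T+n^2/T^2\le2nT/\varepsilon$, where we used $n<T^2/\varepsilon$. The mean squared error is at most $74\,nT/\varepsilon$, so the error is less than $9\sqrt{nT/\varepsilon}$. ∎
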